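\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{When Memory Helps in Undirected Networks:\\
Sharp Thresholds for Meeting Times and Well-Mixed Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the memory consensus protocol, agents copy opinions that their neighbours held a random number of rounds earlier. Its authors saw in simulations that this can be faster than copying current opinions. They conjectured that the graphs which benefit are those close to bipartite, and left open what `close' should mean.

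We answer this question for the mean meeting time $M$ of two opinion lineages, on all connected non-bipartite undirected weighted graphs and for memory of any depth. Memory can reduce $M$ exactly when an explicit index of the memoryless process exceeds $2$. If the least eigenvalue $\lambda_{\min}$ of the copying matrix is at least $-1/\sqrt2$, memory saves at most $7/M$ rounds. On simple graphs of minimum degree $d$ with $1-\lambda_{\min}^2\ge 1/\sqrt d$, it saves at most $1/M$ rounds. Both thresholds are sharp, the second as $d\to\infty$: just beyond them, one layer of memory can gain a constant factor. The same thresholds govern the expected consensus time from a random two-colour start, for a fixed memory law, on graph sequences where mixing time times largest stationary probability is $o(1/\log^2 n)$.
\end{abstract}

\section{Introduction}

A group of agents can reach agreement by imitation: in every round, each agent adopts the colour of a random neighbour. This is the synchronous voter model \citep{hassin}. On a bipartite graph it can fail, because the two sides may swap colours forever. \citet{memory} removed this failure by letting agents copy past colours as well as current ones. They showed that their \textbf{memory consensus protocol} always converges, and that it preserves the winning probabilities when the initial history is constant.

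Their experiments also found graphs on which memory is faster even though the memoryless process converges. This is a balance of two effects. Old information slows the process down, while a random delay lets even and odd rounds communicate. They conjectured that the second effect wins on graphs that are close to bipartite. They asked for a precise notion of closeness and for a characterisation of the graphs that benefit. Estimates that hold up to a constant factor cannot settle this, since the question is on which side of $1$ a ratio lies.

We determine how far the observed speed-up can extend on undirected graphs. Our contributions are:
\begin{enumerate}
\item An exact criterion. Some memory law reduces the mean meeting time if and only if an index $\beta$ of the graph exceeds $2$. In that case one layer of memory already reduces it (Theorem~\ref{thm:criterion}).
\item Lower bounds on the meeting time for all memory laws. Apart from a vanishing additive term, a gain requires an eigenvalue below $-1/\sqrt2$. On simple graphs of minimum degree $d$ it requires an eigenvalue within about $1/(2\sqrt d)$ of $-1$ (Theorem~\ref{thm:lower}). No regularity or symmetry is assumed.
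\item Examples showing that neither the constant $1/\sqrt2$ nor the constant $1/2$ can be improved (Theorem~\ref{thm:sharp}).
\item The same thresholds for the expected consensus time, for a fixed memory law and a random two-colour start, on well-mixed sequences of graphs (Corollary~\ref{cor:consensus}). On other graphs our results concern the meeting time only.
\end{enumerate}

\section{Background and Main Definitions}

We recall the two protocols and define the two measures of speed that we compare.

\subsection{The Protocol without Memory}

Throughout, $G=(V,E)$ is a connected non-bipartite undirected graph on $n\ge2$ vertices, with positive edge weights. Loops are allowed. A \textbf{simple} graph has unit weights and no loops. In each round, every agent $u$ independently copies the colour of $v$ with probability $H(u,v)$, proportional to the weight of the edge $uv$.

The matrix $H$ is reversible with respect to its stationary distribution $\pi$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n=\lambda_{\min}>-1$, with eigenfunctions $f_1=1,f_2,\dots,f_n$ orthonormal in $L^2(\pi)$. We measure closeness to a bipartite graph by
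\[
a=\max(0,-\lambda_{\min})\in[0,1).
\]
A bipartite graph would have $a=1$.

\begin{definition}[Well-Mixed Graphs]
Let $\tmix$ be the total variation mixing time of $H$ and let $\pi_{\max}=\max_v\pi(v)$. A sequence of graphs with $n\to\infty$ is \textbf{well-mixed} if $\tmix\,\pi_{\max}\log^2n\to0$.
\end{definition}

Cliques and odd tori of any fixed dimension at least three are well-mixed. So are regular graphs whose non-trivial eigenvalues stay bounded away from $\pm1$.

\subsection{The Protocol with Memory}

\begin{definition}[Memory Process, after \citealp{memory}]
A \textbf{memory law} of depth $m\ge0$ is a probability vector $p=(p_0,\dots,p_m)$ with $p_0,p_m>0$. Its \textbf{delay} $D$ satisfies $\Prob(D=i+1)=p_i$, and we write $\sigma=\E D$. To obtain its colour for round $t$, agent $u$ draws $v$ from $H(u,\cdot)$ and a delay $D$, and takes the colour that $v$ had in round $t-D$. All draws are independent.
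\end{definition}

The law $p=(1)$ gives the memoryless process, and for it we drop the subscript $p$ from all notation. Every other law has $\sigma>1$.

As in the experiments of \citet{memory}, each agent starts red or blue by an independent fair coin, and this configuration fills all $m+1$ initial rounds. The \textbf{consensus time} $T_p$ is the number of rounds until the latest $m+1$ configurations contain a single colour. Those experiments estimate the ratio $\tau_p=\E T_p/\E T$.

Tracing a colour back through the agents it was copied from gives a sequence of (vertex, round) pairs, called a \textbf{lineage}. At each jump the vertex makes a step of $H$ and the round decreases by a delay. We continue lineages indefinitely into the past.

\begin{definition}[Meeting Time]
Start two lineages in the same round, at independent vertices with law $\pi$. The \textbf{mean meeting time} $M_p$ is the expected number of rounds back to their first common (vertex, round) pair.
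\end{definition}

Thus $M_p$ is the mean age of the latest common source of two agents' opinions. Until they meet, the two lineages use different draws, so we may treat them as independent.

\section{Framework and Theoretical Results for Meeting Times}

This section answers four questions in turn.
\begin{enumerate}
\item[\textbf{Q1}] \textbf{Comparison:} Can $M_p$ be bounded on both sides using the memoryless process alone?
\item[\textbf{Q2}] \textbf{Who Benefits:} On which graphs is $M_p<M$ for some law $p$?
\item[\textbf{Q3}] \textbf{Closeness:} How close to bipartite must these graphs be?
\item[\textbf{Q4}] \textbf{Sharpness:} Can memory help as soon as that closeness is exceeded?
\end{enumerate}

\subsection{A Framework to Compare Memory Laws}

We look at two lineages only in the rounds that both of them visit. This gives a reversible chain whose eigenfunctions do not depend on $p$.

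Take two independent renewal processes started at $0$, with increments distributed as $D$. Let $W\ge1$ be their first common renewal time, and let $I$ and $J$ be the numbers of jumps they make to reach it. The common renewals form an aperiodic renewal process. The probability that it contains $t$ tends to $\sigma^{-2}$, so $\E W=\sigma^2$ by the renewal theorem. Given the second process, $I$ is a stopping time for the first, so Wald's identity gives $\E W=\sigma\,\E I$. Hence
\begin{equation}\label{eq:wald}
\E W=\sigma^2,\qquad \E I=\E J=\sigma .
\end{equation}

For $x,y\in[-1,1]$ and $i,j\ge1$, write
\[
q=xy,\qquad s=x+y,\qquad
\psi_{ij}(x,y)=1-\tfrac12(x^iy^j+x^jy^i)\ge0,\qquad
\psi_p=\E\,\psi_{IJ}.
\]
In particular $\psi_{11}=1-q$ and $\psi_{21}=1-qs/2$. We always have $s\le1+q$.

The vertices of the two lineages at successive common renewals form a Markov chain on $V^2$ with matrix $P_p=\E[H^I\otimes H^J]$. It is irreducible, since entrywise $P_p\ge p_0^2\,H\otimes H$. It is self-adjoint for the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\pi\otimes\pi)$. As $(I,J)$ and $(J,I)$ have the same law, $\Id-P_p$ has eigenvalue $\psi_p(\lambda_i,\lambda_j)$ on $f_i\otimes f_j$. This eigenvalue is positive unless $i=j=1$.

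Let $\Psi_p(u,v)$ be the expected number of steps this chain needs to reach the diagonal from $(u,v)$. Lineages can meet only at common renewals, so Wald's identity gives $M_p=\sigma^2\langle1,\Psi_p\rangle$. Conditioning on the first step gives
\begin{equation}\label{eq:poisson}
(\Id-P_p)\Psi_p=1-g_p ,
\end{equation}
where $g_p\ge0$ vanishes off the diagonal. Pairing \eqref{eq:poisson} with $1$ shows that $\langle g_p,1\rangle=1$.

Now take the memoryless functions $\Psi$ and $g$, and put $\hat g_{ij}=\langle g,f_i\otimes f_j\rangle=\hat g_{ji}$. Let $\nu$ be the measure that places mass $\hat g_{ij}^{\,2}$ at $(\lambda_i,\lambda_j)$ for each $(i,j)\ne(1,1)$. It lives on $[-a,1]^2\setminus\{(1,1)\}$. The next proposition answers Q1.

\begin{proposition}\label{prop:compare}
The measure $d\omega=d\nu/(M\psi_{11})$ is a probability measure, and for every law $p$,
\[
\sigma^2\Big(\int\frac{\psi_p}{\psi_{11}}\,d\omega\Big)^{-1}
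\le\frac{M_p}{M}\le
\sigma^2\int\frac{\psi_{11}}{\psi_p}\,d\omega .
\]
\end{proposition}

\begin{proof}
Write $\mathcal E_p(F,F')=\langle(\Id-P_p)F,F'\rangle$. Both $\Psi$ and $\Psi_p$ vanish on the diagonal, so they are orthogonal to $g$ and $g_p$. By \eqref{eq:poisson},
\[
\mathcal E_p(\Psi_p,\Psi_p)=M_p/\sigma^2,\qquad \mathcal E_p(\Psi_p,\Psi)=M .
\]
For $(i,j)\neq(1,1)$, the coefficient of $\Psi$ on $f_i\otimes f_j$ is $-\hat g_{ij}/\psi_{11}(\lambda_i,\lambda_j)$. Therefore
\[
\mathcal E_p(\Psi,\Psi)=\int\frac{\psi_p}{\psi_{11}^2}\,d\nu=M\int\frac{\psi_p}{\psi_{11}}\,d\omega .
\]
For $p=(1)$ this says that $\omega$ has mass $1$. The lower bound is the Cauchy--Schwarz inequality $M^2\le\mathcal E_p(\Psi_p,\Psi_p)\,\mathcal E_p(\Psi,\Psi)$.

For the upper bound, note that $1-g$ is orthogonal to constants. Cauchy--Schwarz in the eigenbasis gives
\[
(M_p/\sigma^2)^2=\langle1-g,\Psi_p\rangle^2\le\mathcal E_p(\Psi_p,\Psi_p)\int\frac{d\nu}{\psi_p}
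=\frac{M_p}{\sigma^2}\,M\int\frac{\psi_{11}}{\psi_p}\,d\omega .\qedhere
\]
\end{proof}

\subsection{Results on Which Graphs Benefit}

The following index measures how much the memoryless meeting time changes when one walk takes an extra step.

\begin{definition}[Parity Index]
Let $X$ and $Y$ be independent stationary walks with matrix $H$. The \textbf{parity index} of $G$ is
\[
\beta=\frac{\E\big[(\Psi(X_2,Y_1)-\Psi(X_0,Y_0))^2\big]}{2M}.
\]
\end{definition}

It can be computed by solving one linear system for $\Psi$. The numerator is $2\langle(\Id-H^2\otimes H)\Psi,\Psi\rangle$ and $\nu$ is symmetric, so
\begin{equation}\label{eq:beta}
\beta=\int R\,d\omega,\qquad\text{where } R=\frac{\psi_{21}}{\psi_{11}}=\frac{1-qs/2}{1-q}.
\end{equation}
If $x,y\ge0$, then $R\le(1-q^{3/2})/(1-q)\le3/2$. If $q<0$, then $R\le1$. If $x,y\in[-a,0]$, then $R\le(1+a^3)/(1-a^2)$. So on the support of $\omega$,
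\begin{equation}\label{eq:Lambda}
0\le R\le\Lambda:=\max\Big(\frac32,\ \frac{1+a^3}{1-a^2}\Big).
\end{equation}

\begin{example}\label{ex:transitive}
If $G$ is vertex-transitive, then $g=n$ on the diagonal. Hence $\hat g_{ij}$ is $1$ for $i=j$ and $0$ otherwise, and
\[
M=\sum_{i\ge2}\frac1{1-\lambda_i^2},\qquad
\beta=\frac1M\sum_{i\ge2}\frac{1-\lambda_i^3}{(1-\lambda_i^2)^2}.
\]
On cliques, $\beta\to1$.
\end{example}

One index suffices for all depths because of the following pointwise bound.

\begin{lemma}\label{lem:pointwise}
On $[-1,1]^2$ we have $\psi_{ij}\le(i+j-1)\psi_{11}$ if $i+j$ is even, and $\psi_{ij}\le(i+j-3)\psi_{11}+\psi_{21}$ if $i+j$ is odd.
\end{lemma}

\begin{proof}
Let $i+j$ be even. If $q\le0$, then $\psi_{ij}\le1+|q|=\psi_{11}$. If $q>0$, then $x^iy^j=|x|^i|y|^j\ge q^{i+j-1}$, and likewise for $x^jy^i$. So $\psi_{ij}\le1-q^{i+j-1}\le(i+j-1)(1-q)$.

Let $i+j$ be odd, say $i>j$, and put $k=i+j-3$. The case $k=0$ is an identity, so let $k\ge2$. After symmetrising in $x$ and $y$, it suffices to show that
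\[
x^2y\,(1-x^{i-2}y^{j-1})\le k(1-q).
\]
If $y\le0$, the left side is at most $0$. If $x\le0<y$, it is at most $2\le k(1-q)$. If $x,y>0$, it is at most $1-q^k\le k(1-q)$.
\end{proof}

We can now settle Q2. Write $t_+=\max(t,0)$.

\begin{theorem}[Exact Criterion]\label{thm:criterion}
Every memory law satisfies
\begin{equation}\label{eq:nogain}
\frac{M}{M_p}\le\frac{2\sigma-1+2(\sigma-1)(\beta-2)_+}{\sigma^2}\le1+(\beta-2)_+^2 .
\end{equation}
The law $p=(1-\varepsilon,\varepsilon)$ satisfies
\begin{equation}\label{eq:gain}
\frac{M_p}{M}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\Big(1-\frac{2\varepsilon\beta}{1+2\varepsilon\Lambda}\Big).
\end{equation}
Consequently, if $\beta\le2$, then $M_p>M$ for every law of depth at least $1$. If $\beta>2$, then $M_p<M$ for some law of depth $1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pointwise} and \eqref{eq:beta},
\[
\int\frac{\psi_p}{\psi_{11}}\,d\omega\le\E[I+J-1]+(\beta-2)\,\Prob(I+J\text{ is odd}).
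\]
By \eqref{eq:wald}, the expectation is $2\sigma-1$ and the probability is at most $\E[I+J-2]=2(\sigma-1)$. Proposition~\ref{prop:compare} gives the first inequality in \eqref{eq:nogain}. With $t=1-1/\sigma$, the middle term is at most $1-t^2+2t(\beta-2)_+$. This gives the second inequality. It also shows that $M/M_p<1$ when $\beta\le2$ and $\sigma>1$.

For $p=(1-\varepsilon,\varepsilon)$ we have $\sigma=1+\varepsilon$. The pair $(I,J)$ equals $(1,1)$ with probability at least $(1-\varepsilon)^2$. It equals each of $(2,1)$ and $(1,2)$ with probability $\varepsilon(1-\varepsilon)^2$. Hence $\psi_p/\psi_{11}\ge(1-\varepsilon)^2(1+2\varepsilon R)$. By \eqref{eq:Lambda},
\[
\frac1{1+2\varepsilon R}\le1-\frac{2\varepsilon R}{1+2\varepsilon\Lambda},
\]
and Proposition~\ref{prop:compare} gives \eqref{eq:gain}. At $\varepsilon=0$, the right side of \eqref{eq:gain} has value $1$ and derivative $4-2\beta$.
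\end{proof}

\subsection{Results on Closeness to Bipartite Graphs}

The answer to Q3 is our main lower bound.

\begin{theorem}[Thresholds]\label{thm:lower}
The following hold for every memory law $p$.
\begin{enumerate}
\item[(a)] If $a\le(\sqrt5-1)/2$, then $\beta\le2$ and $M_p\ge M$.
\item[(b)] If $a\le1/\sqrt2$, then $\beta\le2+\sqrt7/M$ and $M_p\ge M-7/M$.
\item[(c)] If $G$ is simple with minimum degree $d$ and $1-a^2\ge1/\sqrt d$, then $\beta\le2+1/M$ and $M_p\ge M-1/M$.
\end{enumerate}
\end{theorem}

Part (a) uses only the location of the spectrum. Parts (b) and (c) also use that $H$ has non-negative entries. By \eqref{eq:beta},
\begin{equation}\label{eq:Phi}
2M(2-\beta)=\int\Phi\,d\nu,\qquad\text{where }\Phi=\frac{2-4q+qs}{(1-q)^2}.
\end{equation}
We will bound $\Phi$ from below by a polynomial whose integral is controlled by return probabilities. For part (b), the polynomial must touch $\Phi$ at both points $x=y=\pm1/\sqrt2$.

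\begin{lemma}\label{lem:certificate}
Let $\delta=4-\frac83\sqrt2=0.22876\ldots$ and
\[
c(x,y)=\Big(2-\frac\delta2\Big)s-\delta(x^3+y^3)+4\delta q^2s+\frac\delta8\Big[(1-2x^2)^2+(1-2y^2)^2\Big].
\]
Then $c\le\Phi$ on $[-1/\sqrt2,1]^2\setminus\{(1,1)\}$.
\end{lemma}

\begin{proof}
We use $8/35<\delta<1/4$ throughout. Put $z=1-2q$. We have
\begin{gather*}
\Phi-2s=\frac{z\,(2-s(2-q))}{(1-q)^2},\qquad x^3+y^3=s(x-y)^2+qs,\\
(1-2x^2)^2+(1-2y^2)^2=2z^2+4(s^2-1)(x-y)^2 .
\end{gather*}
These identities give
\begin{equation}\label{eq:split}
\Phi-c=z\,C(q,s)+\delta\,(x-y)^2\chi(s),
\end{equation}
where $\chi(s)=1-\frac12(1-s)^2$ and
\[
C(q,s)=\frac2{(1-q)^2}-\frac{\delta z}4-s\Big[\frac{2-q}{(1-q)^2}-\frac{\delta(1+4q)}2\Big].
\]
The square bracket is at least $\frac34-\frac52\delta>0$, so $C$ is decreasing in $s$. We first study $C$ on two curves.

\emph{The curve $s=2\sqrt q$.} For $0\le r<1$, let
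\[
e(r)=C(r^2,2r)=\frac1{(1+r)^2}+\frac3{2(1+r)}-\frac1{2(1-r)}+\delta\Big(4r^3+\frac{r^2}2+r-\frac14\Big).
\]
Since $(1-r)^{-2}\ge1+2r+3r^2+4r^3$,
\[
e'(r)\le-\frac1{2(1-r)^2}+\frac{12r^2+r+1}4\le-\frac14-\frac r4\,(3-6r+8r^2)<0 .
\]
Also $e(1/\sqrt2)=8-6\sqrt2+3\delta/\sqrt2=0$. So $e\ge0$ on $[0,1/\sqrt2]$ and $e\le0$ on $[1/\sqrt2,1)$.

\emph{The curve $s=1+q$.} Let
\[
b(q)=-C(q,1+q)=\frac q{1-q}-\delta\Big(\frac14+3q+2q^2\Big).
\]
For $-1\le q\le0$ we have $q/(1-q)\le q/2\le2\delta q$, so $b(q)\le-\delta(\frac14+q+2q^2)\le0$. On $[0,1)$ the function $b$ is convex, with $b(0)\le-\frac1{18}$, $b(\frac13)\le\frac16$ and $b(\frac12)\le\frac12$. Hence
\begin{equation}\label{eq:chords}
b(q)\le\tfrac23\big(q-\tfrac1{12}\big)\ \text{ on }[0,\tfrac13],\qquad
b(q)\le2q-\tfrac12\ \text{ on }[\tfrac13,\tfrac12].
\end{equation}

We now check that \eqref{eq:split} is non-negative.

\emph{Case 1: $s<0$.} Here $|x|,|y|\le1/\sqrt2$. So $(x-y)^2\le z\le2$, $q\ge-\frac12$ and $\chi(s)\ge-2$. Thus $\Phi-c\ge z(\frac89-\frac\delta2-2\delta)\ge0$.

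In the remaining cases $0\le s\le2$, so $\chi(s)>0$. When $q>0$ we write $r=\sqrt q$, and then $2r\le s\le1+q$.

\emph{Case 2: $q\le\frac1{16}$.} Here $z>0$ and $C\ge-b(q)\ge0$.

\emph{Case 3: $q\ge\frac12$.} Here $z\le0$ and $C\le e(r)\le0$.

\emph{Case 4: $\frac1{16}<q<\frac12$.} Here $\frac12\le s\le\frac32$, so $\chi(s)\ge\frac78$. Also $(x-y)^2=s^2-4r^2\ge4r(s-2r)$. Therefore
\[
\Phi-c\ge z\,C(q,s)+\tfrac45\,r(s-2r).
\]
For fixed $q$ the right side is affine in $s$, so it suffices to check the two endpoints. At $s=2r$ it equals $z\,e(r)\ge0$. At $s=1+q$ it equals $\frac45r(1-r)^2-z\,b(q)$, and we use \eqref{eq:chords}. If $q\le\frac13$, then $\frac14\le r\le\frac35$ and
\[
z\,b(q)\le\tfrac43\big(\tfrac12-q\big)\big(q-\tfrac1{12}\big)\le\tfrac{25}{432}<\tfrac45\cdot\tfrac{12}{125}\le\tfrac45\,r(1-r)^2 .
\]
If $q\ge\frac13$, then $r/(1+r)^2\ge\frac29$ and
\[
z\,b(q)\le(1-2q)\big(2q-\tfrac12\big)=\frac{(1-q)^2-(5q-2)^2}6\le\tfrac8{45}(1-q)^2\le\tfrac45\,r(1-r)^2 .\qedhere
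\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:nogain}, $M_p\ge M-M(\beta-2)_+^2$. So it suffices to prove the bounds on $\beta$. Part (a) follows from \eqref{eq:beta} and \eqref{eq:Lambda}, because $\Lambda\le2$ exactly when $a^2+a\le1$.

For the other parts, let $\bar\nu$ be $\nu$ together with the missing mass $\hat g_{11}^{\,2}=1$ at $(1,1)$. If a polynomial $c$ satisfies $c\le\Phi$ on the support of $\nu$ and $\int c\,d\bar\nu\ge0$, then \eqref{eq:Phi} gives
\begin{equation}\label{eq:principle}
\beta\le2+\frac{c(1,1)}{2M}.
\end{equation}

Put $w_u=\pi(u)^2g(u,u)^2$ and $h_k=h_k(u)=H^k(u,u)$. For $k,l\ge0$,
\begin{align}
\int x^ky^l\,d\bar\nu&=\langle g,(H^k\otimes H^l)g\rangle\notag\\
&=\sum_{u,v}\pi(u)^2g(u,u)\,H^k(u,v)H^l(u,v)\,g(v,v)\ \ge\ \sum_uw_u\,h_kh_l ,\label{eq:moments}
\end{align}
with equality if $k=0$ or $l=0$. For each $u$, the numbers $h_k=\sum_i\pi(u)f_i(u)^2\lambda_i^k$ are non-negative, and they are the moments of a probability measure on $[-1,1]$. So $0\le h_3\le h_2$ and $h_4\ge h_2^2$.

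(b) Take $c$ from Lemma~\ref{lem:certificate}. Its only mixed monomials are $x^3y^2$ and $x^2y^3$, and their coefficients are positive. So \eqref{eq:moments} gives
\begin{align*}
\int c\,d\bar\nu&\ge2\sum_uw_u\Big[\Big(2-\frac\delta2\Big)h_1-\delta h_3+4\delta h_2h_3+\frac\delta8(1-4h_2+4h_4)\Big]\\
&\ge\frac\delta4\sum_uw_u\Big[(1-2h_2)^2-8(1-4h_2)h_3\Big].
\end{align*}
If $h_2\ge\frac14$, the last bracket is clearly non-negative. Otherwise it is at least
\[
(1-2h_2)^2-8(1-4h_2)h_2=(1-6h_2)^2\ge0 .
\]
Finally $c(1,1)=4+\frac{21}4\delta<5.21<2\sqrt7$, and \eqref{eq:principle} applies.

(c) Take instead $c=2-d(x^2+y^2)+d\,qs$, for which $c(1,1)=2$. We have $h_2=\sum_vH(u,v)H(v,u)\le1/d$, so \eqref{eq:moments} gives $\int c\,d\bar\nu\ge2\sum_uw_u(1-dh_2)\ge0$. It remains to check the sign of
\[
\Phi-c=\frac{q(s-2q)}{(1-q)^2}+d\,(x^2+y^2-qs).
\]
If $x,y\ge0$, both terms are non-negative. If $q<0$, then $s-2q\le1-q$ and $|s|\le1$. So the first term is at least $-|q|$ and the second is at least $d|q|$. If $x,y\in[-a,0]$, then $q(s-2q)\le0$ and $(1-q)^{-2}\le(1-a^2)^{-2}\le d$. So $\Phi-c\ge d(x^2+y^2-2q^2)\ge0$.
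\end{proof}

\subsection{Graphs Just Beyond the Thresholds}

We turn to Q4. Say that a sequence of graphs \textbf{gains a constant factor} if one fixed law of depth $1$ has $\limsup M_p/M<1$. By \eqref{eq:gain}, this holds whenever $\liminf\beta>2$ and $\limsup a<1$.

\begin{theorem}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For every $a\in((\sqrt5-1)/2,1)$, some weighted graph with $\lambda_{\min}=-a$ has $\beta>2$.
\item[(b)] For every $a\in(1/\sqrt2,1)$, some well-mixed sequence of weighted graphs with $\lambda_{\min}=-a$ gains a constant factor.
\item[(c)] For every $\rho\in(0,1)$ and all sufficiently large $d$, some well-mixed sequence of simple $d$-regular graphs with $1-a^2\ge\rho/\sqrt d$ gains a constant factor.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) and (b). Split $2N$ agents into pairs. Each agent copies its partner with probability $a$. Otherwise it copies a uniformly random agent, possibly itself. This graph is vertex-transitive, and its mixing time is bounded in $N$. Its non-trivial eigenvalues are $a$, with multiplicity $N-1$, and $-a$, with multiplicity $N$. By Example~\ref{ex:transitive},
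\[
\beta=\frac1{1-a^2}\Big(1+\frac{a^3}{2N-1}\Big).
\]
Taking $N=1$ proves (a), and letting $N\to\infty$ proves (b).

(c) Fix $\rho'\in(\rho,1)$. Put $j=\lfloor\rho'\sqrt d/2\rfloor$ and $k=d-j-5$. For $N\ge3$, take the Cartesian product of a biclique, a clique and three cycles,
\[
G=K_{k,k}\,\square\,K_j\,\square\,C_N\,\square\,C_N\,\square\,C_N .
\]
It is simple, $d$-regular and vertex-transitive, with $n=2kjN^3$. Its eigenvalues are $\lambda=(\theta_1+\theta_2+\theta_3)/d$, where:
\begin{itemize}
\item $\theta_1$ is $k$ once, $-k$ once, and otherwise $0$;
\item $\theta_2$ is $j-1$ once, and otherwise $-1$;
\item $\theta_3=\sum_{i=1}^32\cos(2\pi\kappa_i/N)$, for integer vectors $\kappa\in(-N/2,N/2]^3$.
\end{itemize}
Below, $o(1)$ refers to $d\to\infty$ and is uniform in $N$. We have $1+\lambda\ge(j-2)/d$ for every eigenvalue, so $1-a^2\ge(\rho'-o(1))/\sqrt d$.

By Example~\ref{ex:transitive},
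\[
\frac Mn=\frac1n\sum_{i\ge2}\frac1{1-\lambda_i^2},\qquad
\frac{\beta M}n=\frac1n\sum_{i\ge2}\frac{1-\lambda_i^3}{(1-\lambda_i^2)^2},
\]
and all terms are positive. The eigenvalues with $\theta_1=0$ are $o(1)$, and they contribute $1+o(1)$ to each average.

The other eigenvalues contribute $o(1)$ to $M/n$. Indeed, those with $(\theta_1,\theta_2)\ne(k,j-1)$ form a fraction at most $1/k$ and satisfy $1-|\lambda|\ge(j-2)/d$. Those with $(\theta_1,\theta_2)=(k,j-1)$ satisfy $1-\lambda=(6-\theta_3)/d\ge16|\kappa|^2/(dN^2)$. Since $\sum_{\kappa\ne0}|\kappa|^{-2}=O(N)$, each of the two groups contributes $O(d/(kj))=o(1)$.

The eigenvalues with $(\theta_1,\theta_2)=(-k,-1)$ form a fraction $(1+o(1))/(2d)$ and satisfy $1+\lambda=(1+o(1))j/d$. Their contribution to $\beta M/n$ is
\[
(1+o(1))\,\frac1{2d}\cdot\frac{2}{(2j/d)^2}=\frac1{\rho'^2}+o(1).
\]
Hence $\beta\ge1+1/\rho'^2-o(1)$.

Now fix a large $d$ and let $N\to\infty$. Then $\liminf\beta>2$ and $1-a^2\ge\rho/\sqrt d$. The eigenvalue bounds above give $\tmix=O(N^2\log N)$, while $\pi_{\max}=O(N^{-3})$. So the sequence is well-mixed.
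\end{proof}

Part (a) also shows that Theorem~\ref{thm:lower}(b) needs some additive error term.

\subsubsection*{A Note on Expanders}

In low degree, even an optimal expander can benefit. Take vertex-transitive simple $d$-regular graphs, $d\ge3$, whose girth tends to infinity and whose non-trivial eigenvalues stay bounded away from $\pm1$. The moments of their eigenvalue distributions converge to the return probabilities of the $d$-regular tree. These vanish at odd times. At times $2k$ they are the coefficients of $t^k$ in
\[
\Gamma(t)=\frac{2(d-1)}{d-2+\sqrt{d^2-4(d-1)t}}
\]
\citep{kesten}. Example~\ref{ex:transitive} gives
\[
\beta\to1+\frac{\Gamma'(1)}{\Gamma(1)}=1+\frac{d-1}{(d-2)^2}.
\]
The limit is $3$ for $d=3$ and at most $7/4$ for $d\ge4$. So such a sequence gains a constant factor exactly when $d=3$. The non-bipartite cubic Ramanujan Cayley graphs of \citet{morgenstern} are an instance.

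\section{Analysis of the Duration of Processes}

We now pass from two lineages to the whole population. The argument follows the mean-field approach of \citet{cox} and \citet{oliveira}. Their results are for continuous time, so we give a proof for the present protocol.

\begin{theorem}\label{thm:meanfield}
For a fixed law $p$ and a well-mixed sequence of graphs, $M_p\to\infty$ and $\E T_p=(2\ln2+o(1))M_p$. In particular, $\tau_p=(1+o(1))M_p/M$.
\end{theorem}

\begin{proof}
Constants may depend on $p$. We use the memory graph of \citet{memory}. Its $\bar n=(m+1)n$ states $(v,i)$ hold the colour that $v$ had $i$ rounds ago. Its walk moves from $(u,0)$ to $(v,i)$ with probability $p_iH(u,v)$, and from $(v,i)$ to $(v,i-1)$ if $i>0$. The stationary law of this walk is $\bar\pi(v,i)=\pi(v)\Prob(D>i)/\sigma$.

The memory process is the memoryless process on this graph. So the colours of a set of states after $t$ rounds are the initial colours found by coalescing walks run for $t$ steps from those states. Enlarging the starting set can only increase the number of surviving walks. We realise the coalescing walks by numbered independent walks, deleting a walk when it meets a surviving walk of lower number.

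\emph{Time scales.} The index $i$ follows a fixed irreducible aperiodic chain. Given its trajectory up to time $t$, the vertex has made at least $\lfloor t/(m+1)\rfloor$ steps of $H$. So there is $\ell=O(\tmix\log n)$ such that, from any state, the walk is within $n^{-5}$ of $\bar\pi$ in total variation after $\ell$ steps.

As the graphs are well-mixed, we can choose integers $L$ with $\ell/L\to0$ and $\xi\log n\to0$, where $\xi=L\pi_{\max}$. In particular $L\le n$ for large $n$. Divide time into \emph{phases}, each made of a \emph{gap} of length $\ell$ followed by a \emph{window} of length $L$. Let $\alpha$ be the probability that two independent stationary walks meet in a given window, and let $\alpha'$ be the same probability for a gap.

A stationary walk meets any fixed path during a window with probability at most $\xi$. Hence $1/\bar n\le\sum\bar\pi(v,i)^2\le\alpha\le\xi$. For the same reason, two given distinct pairs of independent stationary walks both meet in a window with probability at most $\alpha\xi$.

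A window contains $h=\lfloor L/(2\ell)\rfloor$ stretches of length $\ell$, separated by $\ell$ steps. So $\alpha\ge1-(1-\alpha')^h-2hn^{-5}$. Since $\alpha\to0$, $h\to\infty$ and $hn^{-5}=o(\alpha)$, we get $\alpha'=o(\alpha)$. Our unit of time is $U=(L+\ell)/\alpha\ge1/\pi_{\max}\to\infty$.

\emph{A fixed number of walks.} Run $k$ independent stationary walks up to time $tU$, with $k$ and $t$ fixed. There are $O(1/\alpha)$ phases. With error probability $O(n^{-5}/\alpha)=o(1)$, the windows can be coupled to independent ones. Some pair meets in a gap with probability $O(\alpha'/\alpha)=o(1)$. Some window contains two meeting pairs with probability $O(\xi)=o(1)$. In each window, a given pair is the only meeting pair with probability $(1+o(1))\alpha$.

It follows that the number of survivors at time $(t+o(1))U$ converges in law to $Z_k(t)$. Here $Z_k$ starts at $k$ and jumps from $j$ to $j-1$ at rate $\binom j2$.

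\emph{Many walks.} Suppose a phase begins with $j\ge2$ survivors in arbitrary positions. Put $j'=\min(j,\lfloor1/(4\xi)\rfloor)$, and form $\lfloor j/j'\rfloor\ge j/(2j')$ disjoint groups of size $j'$. Call a pair in a group \emph{isolated} if its walks meet in the window and neither meets another member of the group there. Isolated pairs are disjoint, and each loses at least one walk.

For stationary walks, the expected number of isolated pairs in a group is at least $\binom{j'}2\alpha(1-2j'\xi)\ge j'^2\alpha/8$. Coupling to stationarity across the gap changes the expected total by at most $\bar n^2n^{-5}=o(\alpha)$. So for large $n$, the expected loss in the phase is at least $\gamma(j):=jj'\alpha/20$.

Fix $k\ge1$. Since $\gamma$ is increasing, the potential $\sum_{i=1}^{j}1/\gamma(\max(i,k+1))$ falls by at least $1$ per phase in expectation while $j>k$. Hence, from any start, the expected time until at most $k$ walks survive is
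\begin{equation}\label{eq:down}
O(1/k+\xi\log n)\,U .
\end{equation}
Take $k=1$ and apply Markov's inequality repeatedly. The time of full coalescence, divided by $U$, then has an exponential tail, uniformly in $n$ and in the start. The same therefore holds for $T_p/U$.

\emph{The meeting time.} Start two independent walks at states $(v,0)$ with $v$ drawn from $\pi$. Their joint law has density at most $\sigma^2$ with respect to $\bar\pi\otimes\bar\pi$. So they meet in the first gap with probability $o(1)$, and after it they are within $o(1)$ of stationarity. Their meeting time divided by $U$ thus converges to an exponential variable of mean $1$. By the tail bound, the means converge too. This meeting time differs by at most $m$ from that of the lineages, so $M_p=(1+o(1))U$.

\emph{The consensus time.} Let $F_k(t)=\E[1-2^{1-Z_k(t)}]$. As $k\to\infty$, it increases to a limit $F(t)$ with
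\[
\int_0^\infty F(t)\,dt=\sum_{j\ge2}\frac{2\,(1-2^{1-j})}{j(j-1)}=2\ln2 .
\]

For a lower bound, look at the colours of $k$ independent states with law $\bar\pi$ after $\lfloor tU\rfloor$ rounds. Their surviving walks end at distinct vertices of $G$, except with probability at most $k^2\pi_{\max}$. Distinct vertices have independent initial colours. So $\liminf\Prob(T_p>tU)\ge F_k(t)$ for every $k$.

For an upper bound, fix $0<\varepsilon<t$ and start a walk from every state. By \eqref{eq:down}, at most $k$ survive at time $\varepsilon U$, except with probability $O(1/(k\varepsilon))+o(1)$. After $\ell$ further steps, up to a coupling error $o(1)$, the survivors lie among $k$ independent stationary states. So
\[
\limsup\Prob(T_p>tU)\le F_k(t-\varepsilon)+O(1/(k\varepsilon)).
\]

Let $k\to\infty$ in both bounds and integrate over $t$, using the exponential tail. All limit points of $\E T_p/U$ lie in $[2\ln2,\,2\ln2+\varepsilon]$, and $\varepsilon$ is arbitrary.
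\end{proof}

For the clique with $n=1023$, the quantity $(2\ln 2)M$ is about $1417$. The memoryless average reported by \citet{memory} is $1420$.

\begin{corollary}[Thresholds for Consensus]\label{cor:consensus}
Consider a well-mixed sequence of graphs. Suppose that each graph either has $\lambda_{\min}\ge-1/\sqrt2$, or is simple with minimum degree $d$ and $1-a^2\ge1/\sqrt d$. Then every fixed law of depth at least $1$ slows consensus down:
\[
\liminf\tau_p\ge\frac{\sigma^2}{2\sigma-1}>1 .
\]
On each sequence from Theorem~\ref{thm:sharp}(b) or (c), some fixed law of depth $1$ has $\limsup\tau_p<1$.
\end{corollary}

\begin{proof}
Since $M\to\infty$, Theorem~\ref{thm:lower} gives $(\beta-2)_+\to0$. The first claim follows from \eqref{eq:nogain} and Theorem~\ref{thm:meanfield}. The second follows from Theorems~\ref{thm:sharp} and~\ref{thm:meanfield}.
\end{proof}

\section{Related Work}

The protocol, the memory graph and the conjecture are due to \citet{memory}, whose comparison of speeds is experimental. General bounds on voting and coalescence times were proved by \citet{hassin}, \citet{cooper}, \citet{kanade} and \citet{peres}. These bounds lose at least a constant factor, and the last two papers concern lazy walks, which have no negative eigenvalues. We know of no earlier criterion or threshold for memory to be faster.

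On the complete graph with loops, the protocol is the seed bank model of population genetics. \citet{kaj} showed that bounded delays slow its genealogy by the factor $\sigma^2$. \citet{blath} studied its lineages through common renewals, an idea that we use here on arbitrary undirected graphs. The two inequalities in Proposition~\ref{prop:compare} are instances of the classical extremal principles for mean hitting times of reversible chains \citep[Chapter 3]{aldous}. Theorem~\ref{thm:meanfield} adapts the mean-field theory of \citet{cox} and \citet{oliveira}, and we claim no novelty for its method. The new steps are the reduction of all memory laws to one index and the polynomial bounds that locate the thresholds.

Memory can also accelerate other consensus rules. \citet{sarlette} treats deterministic linear iterations, where weights may be negative. \citet{stark} study voters whose inertia grows with the age of their opinion, a rule that does not conserve the expected share of each opinion.

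\section{Conclusions and Future Work}

On undirected graphs, memory can shorten the mean meeting time exactly when the parity index exceeds $2$. When the meeting time is large, a constant-factor gain requires an eigenvalue below $-1/\sqrt2$. On simple graphs of large minimum degree $d$ it requires one within $(\frac12+o(1))/\sqrt d$ of $-1$. Both constants are best possible. This gives a precise form to the conjecture that only graphs close to bipartite benefit from memory.

Our statements about consensus times need a fixed law and a well-mixed sequence. They do not cover the cycles, two-dimensional grids, trees and bicliques simulated by \citet{memory}, for which we control only the meeting time. It would be interesting to find the weakest mixing assumption under which Corollary~\ref{cor:consensus} holds, and to let the depth grow with $n$. The exact threshold for each fixed degree $d$ also remains open.

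\end{document}
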